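# NEAR-OPTIMAL EXPERIMENTAL DESIGN OVER CONFIDENCE-BAND AMBIGUITY SETS VIA FORGETTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the likelihood is known, myopic Bayesian Experimental Design (BED) collects at least a fraction $1-1/e$ of the information of the best batch of experiments. We ask what remains of this guarantee when each likelihood is only known to lie in a confidence band. Myopically maximising the worst-case information gain can lose a factor proportional to the budget, and, unless NP = RP, no polynomial-time batch algorithm attains any constant factor. Nevertheless, a sequential policy recovers the factor $1-1/e$. At each round it partly forgets its belief and solves one convex program, which selects the design and the belief update together. For every parameter value and every likelihood in the bands, it collects $1-1/e$ of the largest gain that any batch can guarantee for all parameter values, although that number is NP-hard to approximate within any constant. The factor is optimal among polynomial-time policies. If the gain is instead averaged over the prior, even sequential policies attain no constant factor in polynomial time.

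## 1 INTRODUCTION

BED usually selects one experiment at a time by maximising the Expected Information Gain (EIG). Submodularity justifies this practice: for conditionally independent outcomes, greedy selection is within a factor $1-1/e$ of the best batch (Nemhauser et al., 1978; Krause & Guestrin, 2005). The argument needs the likelihood to be known.

To handle misspecification, Anonymous (2027) places a confidence band around the outcome density at each design and repeatedly selects the design with the best worst-case utility. That work bounds the regret of one selection and names myopia as a limitation. Its ambiguity set has a distinctive feature: the density may take any position in one band regardless of its position in the others. The worst case for one experiment is therefore easy to find, but over many experiments the ambiguity can resolve so that they all repeat the same information. This raises the following question:

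*When likelihoods are known only up to confidence bands, can an efficient myopic policy still collect a constant fraction of the information guaranteed by the best batch?*

Our contributions are the following.

- **A policy with the classical guarantee.** A polynomial-time myopic policy attains the factor $1-1/e$ for arbitrary bands (Theorem 3.1). The direct max–min rule attains no constant factor (Proposition 3.1).
- **Matching lower bounds.** The factor cannot be improved, and neither batch algorithms nor the prior-averaged criterion admit any constant factor (Theorem 3.2 and Table 1).
- **Confidence sets.** If some batch of size $B$ identifies one of $m$ hypotheses, the policy finds a level $1-\alpha$ confidence set of size $O(\log(1/\alpha))$ in $O(B\log\log m\,\log(1/\alpha))$ rounds (Corollary 3.1).

| Criterion | Batch algorithm | Sequential algorithm |
|---|---|---|
| Gain guaranteed for every parameter | no constant | exactly $1-1/e$ |
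| Gain averaged over the prior | no constant | no constant |

Table 1: **Best polynomial-time factor against the optimal batch**, assuming NP ≠ RP. With a known likelihood, $1-1/e$ is attainable in all four cells (Appendix A.1).

**Related work** Robust BED has produced several criteria and training methods (Go & Isaac, 2022; Abdulsamad et al., 2026; Kerrigan et al., 2026), but to our knowledge no constant-factor guarantee for bands. Robust submodular optimisation handles an explicit list of models (Krause et al., 2008; Chen et al., 2017), whereas bands have exponentially many extreme likelihoods. Our one-round program builds on exploration by optimisation (Lattimore & György, 2021; Xu & Zeevi, 2023). Appendix A.1 gives details.

## 2 SEQUENTIAL DESIGN UNDER CONFIDENCE BANDS

Let $\Theta$, $\mathscr D$ and $\mathscr Y$ be finite sets of parameters, designs and outcomes. Let $m=|\Theta|\ge2$, and let $\pi$ be a positive prior. Logarithms are natural, and $\Delta(\cdot)$ denotes a probability simplex. For each design and parameter we are given a non-empty band

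$$\mathscr Q_{d,\theta}=\{q\in\Delta(\mathscr Y):\ l(y\mid d,\theta)\le q(y)\le u(y\mid d,\theta)\ \text{ for all }y\}.$$

A likelihood $q=(q_{d,\theta})$ is *admissible* if $q_{d,\theta}\in\mathscr Q_{d,\theta}$ for all $d,\theta$. Step-function bands on an interval fit this setting by taking the outcomes to be the cells of a common partition. If the bands come from independent pilot data with simultaneous coverage, our guarantees hold on the coverage event.

This setting departs from Anonymous (2027) in two ways. First, the bands depend on $\theta$, since a band common to all parameters has zero worst-case information. Second, we measure information by the logarithmic score. The surrogate in that paper averages over $\theta$ and $y$ independently. When its band collapses to the prior predictive, the surrogate equals $-\mathbb E_\theta\mathrm{KL}(p(\cdot\mid d)\,\|\,p(\cdot\mid d,\theta))\le0$, which is not the EIG.

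A *policy* $\sigma$ with budget $B$ chooses each design $d_t$ from a random seed and the past. It observes a fresh outcome $y_t\sim q_{d_t,\theta}$, and after $B$ rounds it reports a belief $\rho\in\Delta(\Theta)$. It is a *batch* if its designs depend on the seed alone. Designs may repeat. We write $\mathscr H$ for the seed together with all designs and outcomes.

**Definition 2.1: Robust Information Gain**

The gain at $\theta$, the *guaranteed gain* and the *averaged gain* are

$$g_\sigma(\theta)=\inf_{q\text{ admissible}}\mathbb E_{\theta,q}\log\frac{\rho(\theta)}{\pi(\theta)},\qquad V(\sigma)=\min_\theta g_\sigma(\theta),\qquad \overline V(\sigma)=\sum_\theta\pi(\theta)g_\sigma(\theta).$$

Let $\mathrm{OPT}_B$ and $\overline{\mathrm{OPT}}_B$ be the suprema of $V$ and $\overline V$ over batches. Let $\mathrm{OPT}^{\rm seq}_B$ be the supremum of $V$ over all policies. These benchmarks may use unlimited computation.

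If $\theta\sim w$, then for any joint law of $(\theta,\mathscr H)$,

$$\mathbb E\log\frac{\rho(\theta)}{\pi(\theta)}\le \mathrm{KL}(w\|\pi)+I(\theta;\mathscr H).\tag{1}$$

The difference is the expected divergence of the posterior from $\rho$, so equality holds when $\rho$ is the posterior (Barber & Agakov, 2003). In particular, the true total EIG of $\sigma$ is at least $\overline V(\sigma)\ge V(\sigma)$ under every admissible likelihood.

## 3 PROPOSED ROBUST DESIGN POLICY

### 3.1 Failure of the max–min rule

Let $I_d(w,q)$ be the mutual information between $\theta\sim w$ and $y\sim q_{d,\theta}$. The direct robust version of greedy BED selects a design attaining

$$G(w)=\max_{d}\ \min_{q\text{ admissible}} I_d(w,q)$$

at its current belief $w$. It then applies Bayes' rule with the normalised midpoints of the bands.

**Proposition 3.1: Failure of the Max–Min Rule**

For every $B$ there is an instance with $\mathrm{OPT}_B\ge B\log2$ and an admissible likelihood under which this rule has total EIG at most $\log7$.

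In this instance the midpoint is also a least favourable likelihood for each selected design, so least favourable updating fails too. The proof is in Appendix A.5.

### 3.2 Convex reformulation of one round

A *$\delta$-plan* consists of a distribution $\xi\in\Delta(\mathscr D)$ and, for each design and outcome, a next belief $r_{d,y}\in\Delta(\Theta)$ with $r_{d,y}\ge\delta\pi$. Its worst-case score at $\theta$ is

$$F_\theta(\xi,r)=\sum_d\xi_d\min_{q\in\mathscr Q_{d,\theta}}\sum_y q(y)\log\frac{r_{d,y}(\theta)}{\pi(\theta)}.$$

Given the current belief $\rho$ and a memory length $b\ge1$, we solve

$$\max_{\delta\text{-plans}}\ \min_\theta\left\{F_\theta(\xi,r)-\Big(1-\frac1b\Big)\log\frac{\rho(\theta)}{\pi(\theta)}\right\}.\tag{2}$$

Thus progress is measured from the partly forgotten belief $\rho^{1-1/b}\pi^{1/b}$.

In the variables $\xi_d$ and $s_{d,y}=\xi_dr_{d,y}$, the plans form the polytope

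$$\xi\in\Delta(\mathscr D),\qquad \sum_\theta s_{d,y}(\theta)=\xi_d,\qquad s_{d,y}\ge\delta\xi_d\pi .$$

Each term $\xi_d\log\big(s_{d,y}(\theta)/(\xi_d\pi(\theta))\big)$, set to zero when $\xi_d=0$, is continuous and concave on this polytope. Hence so is $F_\theta$, and (2) is a convex program.

The minimum over a band is found by starting from $l$ and filling the outcomes up to $u$ in increasing order of score. Values and supergradients are therefore easy to compute, and the supergradients are bounded by a polynomial in the dimensions and $1/(\delta\min\pi)$. The ellipsoid method (Grötschel et al., 1988) solves (2) to accuracy $\delta$ in time polynomial in $\log(1/\delta)$ and the size of the rational inputs $l,u,\pi,b$. The belief enters only through $m$ additive constants, which can be rounded, so the required precision does not grow over rounds.

### 3.3 Myopic design with forgetting

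**Algorithm 1.** Given $\varepsilon\in(0,1]$ and memory lengths $b_t\ge1$, set $\rho_0=\pi$. At round $t$:

1. Put $\delta=\varepsilon/(3b_t)$ and solve (2) to accuracy $\delta$, with $\rho=\rho_{t-1}$ and $b=b_t$.
2. Draw $d_t\sim\xi$ and observe $y_t$.
3. Set $\rho_t=r_{d_t,y_t}$.

Report the last belief.

**Theorem 3.1: Guaranteed Information**

Algorithm 1 with $b_t=B$ runs in time polynomial in the input size, $B$ and $\log(1/\varepsilon)$, and satisfies

$$V\ \ge\ (1-1/e)\,\mathrm{OPT}_B-\varepsilon.\tag{3}$$

With $\Lambda=\log(1/\min\pi)$, the same policy satisfies

$$V\ \ge\ \frac{\mathrm{OPT}^{\rm seq}_B}{13(\Lambda+3)}-\varepsilon.\tag{4}$$

If the budget is unknown, the choice $b_t=t$ gives $V\ge\frac12\mathrm{OPT}_B-\varepsilon$ for every $B$ simultaneously. All three bounds persist if an adversary re-chooses the likelihood within the bands at each round.

No separation between hypotheses and no bound on the band widths is required.

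**Corollary 3.1: Confidence Sets**

Suppose some batch of size $B$ admits an estimator that equals $\theta$ with probability at least $1/2$, for every $\theta$ and every admissible likelihood. Let $\alpha\in(0,1)$ and $k=\lceil\log_2(1/\alpha)\rceil$. Then a polynomial-time policy uses $k\lceil2B\log(2\log m)\rceil$ experiments and returns at most $54k$ parameters. For every $\theta$ and every admissible likelihood, they include $\theta$ with probability at least $1-\alpha$.

The proofs are in Appendices A.2 and A.3.

### 3.4 Comparison with other polynomial-time algorithms

Call a randomised algorithm a *$c$-approximation for $V$* if it selects designs in time polynomial in the input size and $B$, and always achieves $V\ge c\,\mathrm{OPT}_B-1$. Its final report may take unlimited time. Define the notion for $\overline V$ using $\overline{\mathrm{OPT}}_B$.

**Theorem 3.2: Computational Limits**

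Unless NP = RP, the following hold for every constant $c\in(0,1]$.

(a) If $c>1-1/e$, no sequential algorithm is a $c$-approximation for $V$.

(b) No batch algorithm is a $c$-approximation for $V$ or for $\overline V$.

(c) No sequential algorithm is a $c$-approximation for $\overline V$.

Moreover, approximating the number $\mathrm{OPT}_B$ within any constant factor is NP-hard. This statement, (b) and (c) hold with binary outcomes and a uniform prior.

The proof is in Appendix A.4. Together, (3) and (b) show that adaptivity has a computational benefit, separate from its statistical one. A good batch must anticipate every joint resolution of the bands, which encodes graph colouring. Algorithm 1 only has to respond to the history that occurs.

## 4 CONCLUSION

The classical $1-1/e$ guarantee extends to confidence-band ambiguity sets, provided that the experimenter acts sequentially and asks for a gain at every parameter value. Dropping either condition rules out every constant factor in polynomial time, unless NP = RP. In terms of limitations, the bands are fixed before the experiment, the running time is polynomial in the number of hypotheses rather than in a parameter dimension, and we do not claim that (4) is optimal.

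## REFERENCES

H. Abdulsamad, S. Iqbal, C. A. Naesseth, T. Matsubara, and A. Corenflos. Maximin robust Bayesian experimental design. arXiv:2603.14094, 2026.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

Anonymous. Distributionally robust Bayesian experimental design via confidence-band ambiguity sets. Submitted to ICLR, 2027.

D. Barber and F. Agakov. The IM algorithm: a variational approach to information maximization. *NeurIPS*, 2003.

R. Beigel, M. Kummer, and F. Stephan. Approximable sets. *Information and Computation*, 1995.

F. Chen and A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis. Robust optimization for non-convex objectives. *NeurIPS*, 2017.

X. Chen, Q. Lin, and G. Xu. Distributionally robust optimization with confidence bands for probability density functions. *INFORMS Journal on Optimization*, 2022.

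M. Fauß and A. M. Zoubir. On the minimization of convex functionals of probability distributions under band constraints. *IEEE Transactions on Signal Processing*, 2018.

U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.

U. Feige and J. Kilian. Zero knowledge and the chromatic number. *JCSS*, 1998.

J. Go and T. Isaac. Robust expected information gain for optimal Bayesian experimental design using ambiguity sets. *UAI*, 2022.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

G. Kerrigan, Z. Huang, and T. Rainforth. Robust experimental design should target actions, not uncertainty. arXiv:2612.11038, 2026.

J. Körner. Coding of an information source having ambiguous alphabet and the entropy of graphs. *Sixth Prague Conference on Information Theory*, 1973.

A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. *UAI*, 2005.

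A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta. Robust submodular observation selection. *JMLR*, 2008.

R. Kulhavý and M. B. Zarrop. On a general concept of forgetting. *International Journal of Control*, 1993.

T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.

G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. arXiv:2310.00806, 2023.

D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 2007.

## A APPENDIX

### A.1 Related works

**Robust design.** Band constraints on a single experiment are studied by Fauß & Zoubir (2018) and Chen et al. (2022). Abdulsamad et al. (2026) use the score $\log(\rho/\pi)$ with a Kullback–Leibler ambiguity set. Kerrigan et al. (2026) argue that the design policy and the final action should both be fixed before the adversary moves, and they train neural policies for a regularised version of that game. Definition 2.1 follows their order of play.

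**Approximation.** With a known likelihood, Krause & Guestrin (2005) give the factor $1-1/e$ for $\overline V$ and a matching hardness result for batches. Theorem 3.2(a) adapts such coverage reductions to policies. The factor for $V$ with a known likelihood follows by applying the reduction of Chen et al. (2017) to the $m$ parameter values, with greedy design as the oracle. Theorem 3.2(b) shows that neither batch guarantee extends to bands.

**Techniques.** Optimising the action and the update together, and analysing the result by a minimax exchange, is due to work on exploration by optimisation (Lattimore & György, 2021; Xu & Zeevi, 2023). Chen & Rakhlin (2025) extend it to constrained adversaries, which include bands. Their upper and lower bounds differ by a factor $\log m$ in sample size, up to further logarithms, and (4) is in that spirit. Geometric forgetting is classical in parameter tracking (Kulhavý & Zarrop, 1993). What is new in Algorithm 1 is that combining the two yields the optimal constant (3). Our reductions draw on the link between ambiguous observations and colouring (Körner, 1973; Alon et al., 2021), and on the pruning of self-reductions (Beigel et al., 1995).

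### A.2 Proof for the guaranteed information theorem

Define

$$R(b)=\min_{w\in\Delta(\Theta)}\{\mathrm{KL}(w\|\pi)+b\,G(w)\}.$$

Lemma 1 bounds every batch by $R(B)$. Lemma 2 shows that one round closes a fraction $1/b$ of the gap to $R(b)$. Lemma 3 bounds every sequential policy. The algorithm never computes $R$.

For each $w$, let $q^w$ be an admissible likelihood minimising $I_d(w,q)$ for all $d$ simultaneously. It exists because the bands are compact and constrain each design separately.

**Lemma 1 (Upper bound for batches).** *Under $\theta\sim w$ and $q^w$, every batch has $I(\theta;\mathscr H)\le BG(w)$. Consequently $\mathrm{OPT}_B\le R(B)$.*

*Proof.* Given the seed, the designs are fixed and the outcomes are conditionally independent given $\theta$. Their information is therefore at most $\sum_tI_{d_t}(w,q^w)\le BG(w)$. By (1),
$$V(\sigma)\le\sum_\theta w(\theta)g_\sigma(\theta)\le\mathrm{KL}(w\|\pi)+BG(w).$$
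Minimise over $w$. □

**Lemma 2 (Progress in one round).** *For every positive $\rho\in\Delta(\Theta)$, $b\ge1$ and $\delta\in(0,1)$, the value of (2) is at least $R(b)/b+\log(1-\delta)$.*

*Proof.* We twice use the minimax theorem for continuous concave–convex functions on compact convex sets. In the variables of Section 3.2, it shows that (2) equals

$$\min_w\left\{\max_{\delta\text{-plans}}\sum_\theta w(\theta)F_\theta-\Big(1-\frac1b\Big)\sum_\theta w(\theta)\log\frac{\rho(\theta)}{\pi(\theta)}\right\}.\tag{5}$$

Fix $w$, and let $\xi$ be the point mass at a design $d$ attaining $G(w)$. The bands constrain each parameter separately, so the inner maximum is at least

$$\max_r\ \min_{q\in\prod_\theta\mathscr Q_{d,\theta}}\ \sum_{\theta,y}w(\theta)q_\theta(y)\log\frac{r_{d,y}(\theta)}{\pi(\theta)}.$$

Exchange the maximum and minimum. Against a given $q$, take $r_{d,y}=(1-\delta)w_y+\delta\pi$, where $w_y$ is the posterior under $(w,q)$, chosen arbitrarily for null outcomes. By the equality case of (1), the inner maximum in (5) is at least
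$$\mathrm{KL}(w\|\pi)+G(w)+\log(1-\delta).$$
Also $\sum_\theta w(\theta)\log(\rho(\theta)/\pi(\theta))\le\mathrm{KL}(w\|\pi)$. Hence the expression in braces in (5) is at least $\mathrm{KL}(w\|\pi)/b+G(w)+\log(1-\delta)$. □

**Lemma 3 (Upper bound for policies).** $\mathrm{OPT}^{\rm seq}_B\le8(\Lambda+3)R(B)$.

*Proof.* Fix a policy and $w$, and use $q=q^w$. Sums over $\theta$ run over the support of $w$. Let $\mathbb P_0$ be the law of $\mathscr H$ when outcomes are drawn from $\bar q_d=\sum_\theta w(\theta)q_{d,\theta}$.

For each $\theta$, let $L_t=\prod_{i\le t}q_{d_i,\theta}(y_i)/\bar q_{d_i}(y_i)$. Let $\tau$ be the first $t\le B$ with $L_t\ge e$, or $B$ if there is none, and let $\mathcal E_\theta=\{L_\tau\ge e\}$. Put $\varphi(x)=x\log x-x+1\ge0$ and

$$K=\sum_\theta w(\theta)\,\mathbb E_0\varphi(L_\tau),\qquad p=\sum_\theta w(\theta)\,\mathbb P_\theta(\mathcal E_\theta).$$

Under $\mathbb P_0$, the conditional mean increment of $\varphi(L_t)$ is $L_{t-1}\mathrm{KL}(q_{d_t,\theta}\|\bar q_{d_t})$. We have $L_{t-1}<e$ for $t\le\tau$, and the $w$-average of these divergences is $I_{d_t}(w,q)\le G(w)$. Hence $K\le eBG(w)$. Since $x\le e\varphi(x)$ for $x\ge e$, a change of measure gives $p\le eK$.

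We now bound $\mathbb E\log(\rho(\theta)/w(\theta))$ for $\theta\sim w$, in two parts.

*Outside $\mathcal E_\theta$.* Here $\tau=B$. Change measure and apply $L\log a\le\varphi(L)+a-1$ with $a=\rho(\theta)/w(\theta)$. As $\sum_\theta\rho(\theta)\le1$ and $\mathbb P_0(\mathcal E_\theta)\le\mathbb P_\theta(\mathcal E_\theta)$, this part contributes at most $K+p$.

*On $\mathcal E_\theta$.* Here $\log(\rho(\theta)/w(\theta))\le\Lambda+\log(1/x)$, where $x=w(\theta)/\pi(\theta)$. We have $x\log(1/x)\le x+\varphi(x)$, because $1+2x\log x>0$. Also $\sum_\theta\pi(\theta)\varphi(x)\le\mathrm{KL}(w\|\pi)$. This part therefore contributes at most $(\Lambda+1)p+\mathrm{KL}(w\|\pi)$.

Adding $\mathbb E\log(w(\theta)/\pi(\theta))=\mathrm{KL}(w\|\pi)$ gives
$$V\le2\,\mathrm{KL}(w\|\pi)+\big(e+e^2(\Lambda+2)\big)BG(w).$$
Both coefficients are at most $8(\Lambda+3)$. Minimise over $w$. □

**Proof of Theorem 3.1.** Fix $\theta$ and any admissible choice of outcome laws, possibly depending on the history. Put $a_t=\mathbb E\log(\rho_t(\theta)/\pi(\theta))$, so that $a_0=0$.

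Given the past, the conditional mean of $\log(\rho_t(\theta)/\pi(\theta))$ is at least $F_\theta$ of the chosen plan. Lemma 2 applies at every history, and $\log(1-\delta)-\delta\ge-3\delta$ for $\delta\le1/3$. Therefore

$$a_t\ge\Big(1-\frac1{b_t}\Big)a_{t-1}+\frac{R(b_t)-\varepsilon}{b_t}.\tag{6}$$

For constant $b_t=b$, induction gives

$$a_t\ge\big(1-(1-1/b)^t\big)(R(b)-\varepsilon)\ge(1-e^{-t/b})R(b)-\varepsilon.\tag{7}$$

Take $t=b=B$. Lemma 1 then yields (3), and Lemma 3 yields (4).

For $b_t=t$, inequality (6) reads $ta_t\ge(t-1)a_{t-1}+R(t)-\varepsilon$. By its definition, $R(t)\ge(t/B)R(B)$ for $t\le B$. Summing gives $a_B\ge R(B)/2-\varepsilon$. The running time was established in Section 3.2. □

### A.3 Proof for the confidence sets

Take $\pi$ uniform, and let $\hat\theta$ be the assumed estimator. For any $w$, apply (1) under $q^w$, with reference $w$ in place of $\pi$ and with the report $\frac12(w(\cdot)+\mathbb 1\{\hat\theta=\cdot\})$. Writing $H$ for entropy, Lemma 1 gives

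$$BG(w)\ge\mathbb E\log\frac{w(\theta)+\mathbb 1\{\hat\theta=\theta\}}{2w(\theta)}\ge\frac12H(w)-\log2 .$$

Since $\mathrm{KL}(w\|\pi)=\log m-H(w)$, we obtain $R(2B)\ge\log m-2\log2$.

Run Algorithm 1 with $b=2B$ and $\varepsilon=0.1$ for $t=\lceil2B\log(2\log m)\rceil$ rounds. By (7),
$$\mathbb E\log(1/\rho_t(\theta))\le2\log2+0.5+0.1<2.$$
By Markov's inequality, the set $\{\theta':\rho_t(\theta')\ge e^{-4}\}$ contains $\theta$ with probability at least $1/2$. It has at most 54 elements. Return the union over $k$ independent runs. □

### A.4 Proof for the computational limits

We use two published gap theorems. Each holds for every fixed $\gamma>0$.

**Coverage** (Feige, 1998). Given subsets of $[N]$ and an integer $B$, it is NP-hard to distinguish the case where $B$ of them cover $[N]$ from the case where any $B$ cover at most $(1-1/e+\gamma)N$ points.

**Colouring** (Feige & Kilian, 1998; derandomised by Zuckerman, 2007). There is a polynomial-time map from Boolean formulas to graphs with the following property, where $n\ge2$ is the number of vertices. Satisfiable formulas give graphs colourable with at most $n^\gamma$ colours. Unsatisfiable formulas give graphs whose independent sets have size at most $n^\gamma$.

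Given several formulas, we may assume that their graphs have the same size $n$, larger than any prescribed constant. To arrange this, apply the theorem with $\gamma/2$ and choose $n$ as the maximum of that constant and the graph sizes. Replace each graph by its smallest OR-power with at least $n$ vertices; in this power, tuples are adjacent when some coordinates are adjacent. The power has at most $n^2$ vertices, and the chromatic and independence numbers are submultiplicative under this product. Keep any $n$ vertices.

Lemma 4 reduces satisfiability to discarding one of $J$ formulas safely. We then show that watching where a good design algorithm spends its budget tells us which formula to discard.

**Lemma 4 (Pruning).** *Fix $J\ge2$. Suppose a randomised polynomial-time procedure takes $J$ formulas and discards one. Suppose that, whenever exactly one is satisfiable, that formula is discarded with probability at most $2^{-k}$, at a cost polynomial in $k$. Then NP = RP.*

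*Proof.* Maintain a list of restrictions of an input formula, initially the formula itself. For each variable in turn, replace every member by its two restrictions. Then apply the procedure to $J$ members at a time until fewer than $J$ remain.

A deletion can remove the last satisfiable member only if exactly one of the $J$ submitted formulas is satisfiable. There are polynomially many deletions, so for suitable $k$ a satisfiable member survives with probability at least $1/2$. Accept if some final, fully assigned member is true. □

**Proof of (b) and (c).** Suppose a $c$-approximation exists. Set $J=\lceil16/c\rceil$ and $\gamma=c/(8J)$, and require $n$ large enough that $J(1+\log 2J)\le(c/4)\log n$.

Given formulas $\psi_1,\dots,\psi_J$, let $\Gamma_j$ be the graph on $[n]$ obtained from $\bigvee_{i\ne j}\psi_i$. Suppose exactly one formula is satisfiable, and denote its index by $*$. Then the independent sets of $\Gamma_*$ have size at most $n^\gamma$. Every other $\Gamma_j$ has a proper colouring $\kappa_j$ with at most $n^\gamma$ colours.

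*The instances.* The designs are the pairs $(j,z)\in[J]\times[n]$; we call $j$ the block. Outcomes are binary, the budget is $n$, and the prior is uniform. The *rule of vertex $v$ in block $j$* is the following family of bands: design $(j,z)$ returns 1 if $z=v$, returns 0 if $z$ is adjacent to $v$ in $\Gamma_j$, and is unconstrained otherwise.

- For (b), take $\Theta=[n]^J$. Under $(v_1,\dots,v_J)$, each block $j$ obeys the rule of $v_j$.
- For (c), take $\Theta=[J]\times[n]$. Under $(j,v)$, block $j$ obeys the rule of $v$, and the other blocks are unconstrained.

Both instances have polynomial size. The *point response* $\mathbb 1\{z=v\}$ obeys the rule of $v$. For $j\ne*$, so does the *colour response* $\mathbb 1\{\kappa_j(z)=\kappa_j(v)\}$.

*The benchmarks are large.* Run all $n$ designs of block $*$, and let $C$ be the set of vertices whose rules agree with the outcomes. Adjacent vertices $v,v'$ demand different outcomes at $(*,v)$. Thus $C$ is independent and $|C|\le n^\gamma$.

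In (b), report the uniform law on $\{v_*\in C\}$. In (c), move the prior mass of $\{*\}\times[n]$ uniformly onto $\{*\}\times C$ if $C$ is non-empty, leaving the rest unchanged. This gives

$$\text{(b)}\quad \overline{\mathrm{OPT}}_n\ge\mathrm{OPT}_n\ge(1-\gamma)\log n,\qquad\qquad \text{(c)}\quad\overline{\mathrm{OPT}}_n\ge\frac{1-\gamma}{J}\log n.\tag{8}$$

*The simulation.* Draw $v_1,\dots,v_J$ independently and uniformly. Run the algorithm, answering $(j,z)$ with $\mathbb 1\{z=v_j\}$. This requires neither the index $*$ nor the colourings. Let $p_j$ be the probability that design $(j,v_j)$ is used.

Condition on the seed and on $(v_i)_{i\ne j}$. Let $A_j$ be the set of vertices that would be queried in block $j$ if all answers in that block were 0. The design $(j,v_j)$ is used exactly when $v_j\in A_j$, so $p_j=\mathbb E|A_j|/n$.

Order $A_j$ by first query. Its $i$-th element is actually queried whenever $v_j$ is not among the first $i-1$. The expected number of rounds spent in block $j$ is therefore at least
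$$\mathbb E\sum_{i=1}^{|A_j|}\Big(1-\frac{i-1}n\Big)\ge\frac{\mathbb E|A_j|}2=\frac{np_j}2 .$$
There are $n$ rounds in total, so

$$\min_jp_j\le 2/J\le c/8.\tag{9}$$

Under the conditioning for $j=*$, the history is a function of $v_*\mathbb 1\{v_*\in A_*\}$. The conditional entropy of this variable is at most

$$\log2+p_*\log n.\tag{10}$$

*The value in (b).* The algorithm is a batch, so $A_*$ depends only on the seed. Use the point response in block $*$ and colour responses elsewhere. Given the seed, the history is determined by $J-1$ colours and by $v_*\mathbb 1\{v_*\in A_*\}$. By (1) and (10),

$$V\le\overline V\le J\gamma\log n+\log2+p_*\log n.\tag{11}$$

*The value in (c).* Apply (1) with $w$ uniform on $\{j\}\times[n]$, for which $\mathrm{KL}(w\|\pi)=\log J$.

For $j\ne*$, use the colour response in block $j$ and answer 0 elsewhere. The $w$-average of $g_\sigma$ is then at most $\log J+\gamma\log n$.

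For $j=*$, the simulation is a mixture, over $(v_i)_{i\ne*}$, of responses admissible for $(*,v_*)$. These variables and the seed are independent of $v_*$, so (10) bounds $I(v_*;\mathscr H)$. The $w$-average of $g_\sigma$ is then at most $\log 2J+p_*\log n$. Averaging over $j$,

$$\overline V\le\log2J+\gamma\log n+\frac{p_*}J\log n.\tag{12}$$

*Conclusion.* Combine the approximation guarantee with (8) and with (11) or (12). In both cases,
$$p_*\ge c(1-\gamma)-J\gamma-\frac{J(1+\log2J)}{\log n}\ge\frac c2 .$$
Estimate every $p_j$ within $c/8$ by repeated simulation, and discard a formula with the smallest estimate. By (9) and Hoeffding's inequality, the probability of discarding $\psi_*$ decays exponentially in the number of repetitions. Lemma 4 gives NP = RP. □

**Hardness of the value.** Use the instance in (b) with one block, built from the graph of a single formula. If the formula is unsatisfiable, the argument for (8) gives $\mathrm{OPT}_n\ge(1-\gamma)\log n$. If it is satisfiable, the colour response and (1) give $\mathrm{OPT}_n\le\gamma\log n$. The constant $\gamma$ is arbitrary. □

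**Proof of (a).** Choose $\gamma>0$ with $3\gamma<c-(1-1/e)$, and take a coverage instance. Let $T=(3N)^{\lceil1/\gamma\rceil}$, so that $1+\log N\le\gamma\log T$. Put a uniform prior on $\Theta=[N]\times[T]$. Each given set $S$ is a design, which under $(i,x)$ returns $x$ if $i\in S$ and a blank otherwise.

Let $p$ be the probability that the algorithm sees a non-blank outcome when $\theta$ is uniform. Given the seed, it follows a fixed list of $B$ sets until this happens. Thus the event depends only on $i$ and the seed, and (1) gives $V\le\log N+p\log T$.

If a cover exists, then $\mathrm{OPT}_B\ge\log T$, so a $c$-approximation has $p\ge c-\gamma$. In the other case, $p\le1-1/e+\gamma$. Estimating $p$ by simulation distinguishes the two cases. Hence NP ⊆ BPP, which implies NP = RP. □

### A.5 Proof for the failure of the max–min rule

Let $\theta=(k,x)$ be uniform on $\mathbb Z_7\times\{0,1\}^{2B}$. Every band has $l=0$, and $u$ is the indicator of the allowed outcomes. There are three kinds of design.

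- The *locator* may return any of $k$, $k-1$ and $k-3$.
- *Bit $i$*, for $i\le2B$, returns $x_i$.
- *Decoy $(a,i)$*, for $a\in\mathbb Z_7$ and $i\le B$, returns $(x_{2i-1},x_{2i})$ if $k\in\{a+1,a+3\}$. Otherwise it may return any pair of bits.

Querying $B$ different bits shows that $\mathrm{OPT}_B\ge B\log2$. A single bit has worst-case information at most $\log2$.

Let $\beta_a$ be the current probability that $k\in\{a+1,a+3\}$. Decoy $(a,i)$ has worst-case information at most $\beta_a\log4$, since this is the average divergence of the midpoint likelihood from the uniform law. Equality holds if pair $i$ is uniform and independent of $k$, because then $I(\theta;y)\ge I(\theta;y\mid k)\ge\beta_a\log4$ for every admissible likelihood.

Initially $\beta_a=2/7$. The locator has worst-case information $\log(7/3)$: each outcome leaves at most three values of $k$, and the midpoint attains this bound. The rule therefore starts with the locator.

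Consider the admissible likelihood under which the locator returns the true value $k^\circ$ and unconstrained decoys return $00$. After round one, the belief is uniform on $\{k^\circ,k^\circ+1,k^\circ+3\}\times\{0,1\}^{2B}$. The worst-case informations are now as follows.

- The locator has value zero, since every remaining hypothesis allows the outcome $k^\circ$.
- A decoy with $a\ne k^\circ$ has value at most $\frac13\log4$, since $(1,3)$ is the only ordered pair in $\{0,1,3\}$ with difference 2 modulo 7.
- An unused decoy $(k^\circ,i)$ has value $\frac23\log4>\log2$.

The rule therefore selects an unused decoy $(k^\circ,i)$ and sees $00$. Under the midpoint, this outcome has probability $1/4$ for each remaining value of $k$. These values stay equally likely, and the unused pairs stay uniform and independent of $k$. A used decoy has value zero, since every remaining hypothesis allows $00$.

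By induction, the rule selects such decoys for the rest of the budget. The history depends on $\theta$ only through $k^\circ$, so its information is at most $\log7$. □
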